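# Minimax-Optimal Gradient-Based Meta-Learning in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal task-averaged regret of online convex meta-learning when the task optima scatter around a drifting initialization. The leading term is exact and the remainder is tight up to an absolute constant. One efficient algorithm attains this value without knowing the task-similarity or the drift. The guarantee improves polynomially on the main theorem of Khodak, Balcan and Talwalkar (2019), and we show that no instantiation of that theorem can match it. A key tool is an aggregation method that competes with the regret-upper-bounds of any finite family of meta-learners, at a total cost independent of the number of tasks. It also gives fast rates for general Bregman divergences and for learned preconditioners.

## 1 Introduction

*Meta-learning* uses experience from earlier tasks to learn a new one more cheaply. In *gradient-based meta-learning* (GBML) that experience is stored in the initialization and learning rate of a descent method. Khodak, Balcan and Talwalkar [16] analyze GBML through Average Regret-Upper-Bound Analysis (ARUBA). Their main theorem [16, Theorem 3.1] reduces it to two online problems, one for the initialization and one for the learning rate.

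Suppose there are $T$ tasks of $m$ rounds, with unit diameter and Lipschitz constant. Suppose also that the task optima have deviation $V$ from a reference sequence of path length at most $pT$, where $p\ge1/T$. The resulting bound on task-averaged regret [16, Theorem 3.3] simplifies to
$$\tilde{\mathcal O}\big(V+\sqrt p+T^{-1/4}\big)\sqrt m .$$
We show that the minimax value of this problem on a Euclidean ball is
$$\Big(\sqrt2\,V+\Theta\Big(V^{1/3}p^{2/3}+p\sqrt{\min\{m,\log(1/p)\}}\Big)\Big)\sqrt m .$$
The term $T^{-1/4}$ disappears, the dependence on the drift improves almost quadratically, and $V$ has its optimal coefficient. The contributions are as follows.

- **Aggregating Meta-Learners:** Any $K$ mirror-descent meta-learners can be combined at an additive cost of $\mathcal O(\sqrt m\log(K)/T)$ in average regret (Theorem 3.1). For any bounded Bregman divergence, this replaces the learning-rate term of [16, Theorem 3.1] by $\mathcal O(\sqrt m\log(T)/T)$ (Theorem 3.2).
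- **Adapting Optimally to Drift:** A single algorithm attains the value above for all reference sequences at once, with no dependence on the dimension (Theorem 3.3). This is our main result.
- **Matching Lower Bounds:** No learner does better, even one that knows $V$ and $p$ (Theorem 3.4). Methods that only tune the initialization and step size of gradient descent cannot beat $\sqrt{pm}$ once $m\ge1/p$ (Proposition 2.1).
- **Learning the Geometry:** The rates $T^{-2/5}$ and $T^{-1/8}$ of [16] for diagonal and full preconditioners both improve to $\log(T)/T$, although by an inefficient method (Theorem 4.1).

### 1.1 Related Work

**Online Meta-Learning:** Task-averaged regret was introduced in [15] and extended to drifting environments in [16], the closest work to ours. For a fixed initialization, Denevi, Stamos and Pontil [13] obtain $\tilde{\mathcal O}(V+1/\sqrt T)\sqrt m$ with parameter-free methods, and Meunier and Alquier [19] learn both hyperparameters jointly. The two-part reduction of [16] has been reused for non-convex losses [5] and for dynamic reinforcement learning [14]. We know of no earlier bound under drift with the exact leading term and an optimal remainder.

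**Dynamic Regret:** Baby and Wang [3, 4] prove $\tilde{\mathcal O}(T^{1/3}P^{2/3})$ dynamic regret for curved losses and path length $P$, with dimension-dependent factors. Our exponent $2/3$ has the same origin. Using their methods inside ARUBA cannot give our rate, because of Proposition 2.1. Another natural baseline restarts a parameter-free learner [18] at the previous optimum. It gives $\mathcal O((V+p)\sqrt{m\log T})$, which loses on the leading term.

**Techniques:** Our aggregation method uses the second-order weights of Prod and MetaGrad [8, 22]. The dynamic learner borrows three ideas:

- the move-towards-minimizer rule for chasing convex functions [2, 6];
- the addition of parameter-free iterates [9];
- Haar decompositions of the comparator [23], here over geometric covering intervals [12].

The lower bounds build on the orthogonal adversary of [1] and the tail argument of [21]. What is new is how the revealed optimum is used. It makes second-order aggregation possible for merely convex losses, and it turns slack in the gradient descent bound into a budget for tracking the drift. Moving initializations also appear in warm-start algorithms [7], where the guarantees are competitive ratios.

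## 2 Average Regret and Its Upper Bounds

We use the model of [16] and write $x_{a:b}=\sum_{i=a}^bx_i$. The action space $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $D$ in a norm $\|\cdot\|$.

On round $i\in[m_t]$ of task $t\in[T]$, the learner plays $\theta_{t,i}\in\Theta$ and suffers a convex loss $\ell_{t,i}$. It then observes a subgradient $\nabla_{t,i}$ at $\theta_{t,i}$, with $\|\nabla_{t,i}\|_*\le G_{t,i}$. After the task it receives a minimizer $\theta_t^*$ of $\sum_i\ell_{t,i}$. The goal is a small **task-averaged regret**
$$\bar{\mathbf R}_T=\frac1T\sum_{t=1}^T\sum_{i=1}^{m_t}\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(\theta_t^*)\big).$$
Put $\sigma_t^2=\sum_iG_{t,i}^2$ and $\Delta=D\max_t\sigma_t$. The learner knows $T$, $D$ and $\Delta$, and is told the numbers $G_{t,i}$ when task $t$ starts.

Let $R$ be 1-strongly-convex, with Bregman divergence $\mathcal B_R$. Online mirror descent (OMD) with initialization $\phi$ and learning rate $\eta$ has the regret-upper-bound
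$$\mathbf U_t(\phi,\eta)=\frac{\mathcal B_R(\theta_t^*\|\phi)}\eta+\frac{\eta\sigma_t^2}2\tag1$$
by Theorem A.1. For a reference sequence $\Psi=\{\psi_t\}_t\subset\Theta$, define
$$V_\Psi^2=\frac1{\sigma_{1:T}}\sum_t\sigma_t\mathcal B_R(\theta_t^*\|\psi_t),\qquad P_\Psi=\sum_{t\ge2}\|\psi_t-\psi_{t-1}\|.$$

Suppose an algorithm INIT picks $\phi_t$ with dynamic regret at most $\mathbf U^{\rm init}_T(\Psi)\ge0$ on the losses $\sigma_t\mathcal B_R(\theta_t^*\|\cdot)$. Suppose also that an algorithm SIM picks the learning rate with regret bound $\mathbf U_T^{\rm sim}$. The main theorem of [16] states that
$$\bar{\mathbf R}_T\le\frac{\mathbf U_T^{\rm sim}(V_\Psi)}T+\frac1T\min\left\{\frac{\mathbf U_T^{\rm init}(\Psi)}{V_\Psi},2\sqrt{\mathbf U_T^{\rm init}(\Psi)\,\sigma_{1:T}}\right\}+\frac{2V_\Psi\sigma_{1:T}}T .\tag2$$

**The Limits of Online Gradient Descent:** By the *Euclidean setting* we mean $\|\cdot\|=\|\cdot\|_2$, $R=\frac12\|\cdot\|_2^2$, $m_t=m$ and $G_{t,i}=G$. Then $V_\Psi^2=\frac1{2T}\sum_t\|\theta_t^*-\psi_t\|^2$. OMD becomes online gradient descent (OGD), which plays $\theta_{t,i}=\operatorname{Proj}_\Theta(\phi_t-\eta_t\nabla_{t,1:i-1})$.

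**Proposition 2.1.** *In the Euclidean setting, let $\Theta$ be a ball of diameter $D$, let $D/T\le p\le D/4$, and let $m\ge D/p$. Consider any deterministic method that picks $(\phi_t,\eta_t)$ before task $t$ and then runs OGD. There are tasks and a sequence $\Psi$ with $V_\Psi=0$ and $P_\Psi\le pT$ on which $\bar{\mathbf R}_T\ge G\sqrt{mDp}/32$.*

The proof is in Appendix D. It shows that no choice of INIT and SIM removes the square root of the drift from (2). The within-task method has to change.

## 3 Adapting Optimally to Similar Tasks and Dynamic Environments

We first show how to combine finitely many *base learners*, indexed by $k$. Running exponential weights over their actions would cost order $\Delta\sqrt T$ in total regret.

To avoid this cost, Algorithm 1 sends each base learner a slightly rescaled gradient. The rescaling creates a negative quadratic term that pays for the variance of the weights. It also creates a cross term involving $\theta_t^*$. The cross term averages to zero over the base learners, so it can be charged to their weights once $\theta_t^*$ is revealed.

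> **Algorithm 1: Aggregation across tasks.** The input is a prior $\pi_1$. Set $\beta=\frac1{3\Delta}$ and $\alpha=\frac\beta8$.
>
> On round $i$ of task $t$, with the index $t$ suppressed on per-round quantities:
>
> 1. Base learner $k$ announces $\theta_i^k\in\Theta$ and $\omega_i^k\in[0,3\Delta]$. Set $\kappa_i^k=1-\beta\omega_i^k$ and $\mu_i=\sum_k\pi_t^k\theta_i^k$.
> 2. Play $\theta_i=\mu_i+\sum_kq_i^k\kappa_i^k(\theta_i^k-\mu_i)$, where the distribution $q_i$ is
> $$q_i^k\propto\pi_t^k\exp\Big(-2\alpha\sum_{j<i}\big(\kappa_j^kr_j^k+\tfrac\beta4(r_j^k)^2\big)\Big).$$
> 3. Set $r_i^k=\langle\nabla_i,\theta_i^k-\mu_i\rangle$ and $\gamma_i^k=1+\beta r_i^k$. Send $\gamma_i^k\nabla_i$ to base learner $k$.
>
> After the task, send $\theta_t^*$ to all base learners, set $s_i=\langle\nabla_i,\mu_i-\theta_t^*\rangle$, and update
> $$\pi_{t+1}^k\propto\pi_t^k\exp\Big(-\alpha\sum_i\big(\kappa_i^kr_i^k+\tfrac\beta2(r_i^k)^2+\beta r_i^ks_i\big)\Big).$$

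Since $\kappa_i^k\in[0,1]$, the actions lie in $\Theta$. Since $|r_i^k|\le\Delta$, we have $\gamma_i^k\in[\frac23,\frac43]$.

**Theorem 3.1.** *For every base learner $k$, Algorithm 1 satisfies*
$$T\bar{\mathbf R}_T\le\mathbf A^k+24\Delta\log\frac1{\pi_1^k},$$
*where*
$$\mathbf A^k=\sum_{t,i}\Big(\gamma_{t,i}^k\langle\nabla_{t,i},\theta_{t,i}^k-\theta_t^*\rangle-\frac{\omega_{t,i}^k}2\big((\gamma_{t,i}^k)^2-1\big)\Big).$$
*If learner $k$ runs OMD with parameters $(\phi_t,\eta_t)$ and announces $\omega_{t,i}^k=\eta_tG_{t,i}^2\le3\Delta$, then $\mathbf A^k\le\sum_t\mathbf U_t(\phi_t,\eta_t)$.*

*Proof.* Fix a task and let $\rho_i=\langle\nabla_i,\theta_i-\mu_i\rangle=\sum_kq_i^k\kappa_i^kr_i^k$. By convexity, the regret on round $i$ is at most $\rho_i+s_i$. Subtract the corresponding term of $\mathbf A^k$ and drop indices. Because $\beta\omega\le1$, the difference is at most
$$\rho+s-(1+\beta r)(r+s)+\omega\beta r+\tfrac12\omega\beta^2r^2\le\rho-\kappa r-\tfrac\beta2r^2-\beta rs .$$
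Over the task, the right side sums to $X_t^k+Y_t^k$, where
$$X_t^k=\sum_i\big(\rho_i-\kappa_i^kr_i^k-\tfrac\beta4(r_i^k)^2\big),\qquad Y_t^k=-\sum_i\big(\beta r_i^ks_i+\tfrac\beta4(r_i^k)^2\big).$$
We apply the inequality $e^{x-x^2}\le1+x$, valid for $|x|\le\frac12$, twice.

First take $x=-2\alpha\kappa_i^kr_i^k$. Then $|x|\le\frac1{12}$ and $x^2\le\frac{\alpha\beta}2(r_i^k)^2$, so
$$\sum_k\pi_t^ke^{2\alpha X_t^k}=\prod_i\Big(e^{2\alpha\rho_i}\sum_kq_i^ke^{-2\alpha\kappa_i^kr_i^k-\frac{\alpha\beta}2(r_i^k)^2}\Big)\le\prod_ie^{2\alpha\rho_i}(1-2\alpha\rho_i)\le1 .$$

Next take $x=-2\alpha\beta\sum_ir_i^ks_i$. Both $\sum_is_i^2$ and $\sum_i(r_i^k)^2$ are at most $\Delta^2$. Cauchy–Schwarz therefore gives $|x|\le\frac1{36}$ and $x^2\le\frac{\alpha\beta}2\sum_i(r_i^k)^2$. Since $\sum_k\pi_t^kr_i^k=0$ for each $i$, we obtain $\sum_k\pi_t^ke^{2\alpha Y_t^k}\le1$.

By Cauchy–Schwarz again, $\sum_k\pi_t^ke^{\alpha(X_t^k+Y_t^k)}\le1$. The weight $\pi_{t+1}^k$ is proportional to the $k$th summand, so it is at least that summand. Hence $\alpha\sum_t(X_t^k+Y_t^k)\le\log(1/\pi_1^k)$, which is the first claim. The second follows from Theorem A.1 applied to the gradients $\gamma_{t,i}^k\nabla_{t,i}$. ∎

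**Similar Tasks under General Divergences:** Let $N=\lceil\sqrt T\rceil$ and $v_j=Dj^2/N^2$ for $j\in[N]$. Aggregating over this grid makes SIM unnecessary.

**Theorem 3.2.** *Assume $\mathcal B_R\le D^2/2$ on $\Theta$. Run Algorithm 1 with a uniform prior over $N$ copies of OMD, where copy $j$ uses $\phi_t=\mathrm{INIT}(t)$ and $\eta_t=v_j/\sigma_t$. Then for every $\Psi$,*
$$\bar{\mathbf R}_T\le\frac{(2+24\log N)\Delta}T+\frac1T\sqrt{2\sigma_{1:T}\big(V_\Psi^2\sigma_{1:T}+\mathbf U_T^{\rm init}(\Psi)\big)} .$$

The first term replaces $\mathbf U_T^{\rm sim}/T$. Under the same kind of boundedness assumption, the bound on that term in [16] lies between $T^{-1/2}$ and $T^{-1/4}$, up to logarithms. The second term is at most $1/\sqrt2$ times the rest of (2). That constant comes only from using the standard factor $\frac12$ in (1).

**Drifting Tasks in Euclidean Space:** To get past Proposition 2.1 we need a new base learner. Rescale the losses so that $G\sqrt m=1$, and ignore projections for the moment. Let $z$ be the negative sum of a task's gradients. The regret of OGD from $\psi_t$ with step size $v$ is at most
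$$\frac{\|\theta_t^*-\psi_t\|^2}{2v}+\frac v2-\frac{\|(\theta_t^*-vz)-\psi_t\|^2}{2v}.$$
The last term is usually discarded. We keep it because the point $\theta_t^*-vz$ is *observable*: it is a hint about $\psi_t$ whose squared error has already been paid for.

Algorithm 2 follows these hints with a center $c_t$. A correction $u_{t,i}$ then learns the residual $\psi_t-c_t$ from the gradients.

The correction is organized by intervals of tasks. Fix a power of two $n$. The *roots* are the intervals $[2^k,2^{k+1})$ with $1\le2^k<n$, together with $[kn,(k+1)n)$ for $k\ge1$. A *block of depth $j\ge0$* is obtained by halving a root $j$ times, down to length one. All blocks are then intersected with $[T]$, and empty ones are discarded. We write $\mathrm{PF}(\delta)$ for the parameter-free learner of Lemma A.2 with gradient bound $2/\sqrt m$.

> **Algorithm 2: Base learner with parameters $(v,n)$, for $G\sqrt m=1$.** Pick any $c_1\in\Theta$ and set
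> $$a=6000v,\qquad L=\sqrt{\min\{m,\log(e+2Dn/a)\}},$$
> $$\lambda_t=L+\sqrt{\min\{t,n\}},\qquad h_t(\rho)=\min\{\rho^2/a,\lambda_t\rho\}.$$
> Run a copy of $\mathrm{PF}(a4^{-j})$ on the rounds of each block of depth $j$. Run one more copy, $\mathrm{PF}(a/n)$, on each single task.
>
> On round $i$ of task $t$:
>
> 1. Let $u_{t,i}$ be the sum of the outputs of the active copies, and set $w_{t,i}=c_t+u_{t,i}-v\,g_{t,1:i-1}$.
> 2. Announce $\operatorname{Proj}_\Theta(w_{t,i})$ and $\omega=v/m$.
> 3. Convert the received gradient into $g_{t,i}$ by Lemma A.1, and pass $g_{t,i}$ to the active copies.
>
> After the task, set $\xi_t=\operatorname{Proj}_\Theta(\theta_t^*+v\,g_{t,1:m})$. Obtain $c_{t+1}$ by moving $c_t$ a distance $h_t(\|\xi_t-c_t\|)/\lambda_t$ towards $\xi_t$.

Define
$$L_p=\sqrt{\min\{m,\log(e+D/p)\}},\qquad\mathcal E(V,p)=V^{1/3}p^{2/3}+pL_p,$$
with $L_0=\sqrt m$.

**Theorem 3.3.** *In the Euclidean setting, run Algorithm 1 over the copies $(v_j,n)$ of Algorithm 2, for $j\in[N]$ and powers of two $n\le T$, with prior proportional to $1/(j^2n)$. There is an absolute constant $C$ such that, for every $\Psi\subset\Theta$ and every $p\in[P_\Psi/T,D]$,*
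$$\bar{\mathbf R}_T\le\Big(\sqrt2\,V_\Psi+C\,\mathcal E(V_\Psi,p)+\frac{CD\log(2T)}T\Big)G\sqrt m .$$
*If $p\ge D/T$, the last term can be omitted.*

Each round takes $\tilde{\mathcal O}(\sqrt T)$ projections and vector operations. Since $V^{1/3}p^{2/3}\le V+p$, the bound is $\mathcal O(V_\Psi+pL_p)G\sqrt m$ whenever $p\ge D/T$.

For example, take $D=G=1$, $V_\Psi=T^{-1/2}$ and $P_\Psi=\sqrt T$. Our bound is then $\mathcal O(\sqrt{m\log(T)/T})$, against $\tilde{\mathcal O}(\sqrt m/T^{1/4})$ in [16].

Theorems 3.2 and 3.3 are proved in Appendix C. The matching lower bound below is proved in Appendix D.

**Theorem 3.4.** *In the Euclidean setting, let $\Theta$ be a ball of diameter $D$ in dimension $d\ge3$. Let $m\ge1$, $0\le V\le D/6$ and $D/T\le p\le D/4$. For every meta-learner there are tasks with unique minimizers, and a sequence $\Psi$ with $V_\Psi\le V$ and $P_\Psi\le pT$, on which*
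$$\bar{\mathbf R}_T\ge\big(\sqrt2\,V+c\,\mathcal E(V,p)\big)G\sqrt m$$
*for an absolute constant $c>0$. The learner may know $V$ and $p$ and may observe entire loss functions. For randomized learners the bound holds in expectation.*

## 4 Fast Rates for the Inter-Task Geometry

Theorem 3.1 allows each base learner its own regularizer. It therefore applies to the benchmark of [16, Theorems 4.1 and 4.2],
$$\mathbf U_t(\phi,H)=\tfrac12\|\theta_t^*-\phi\|_{H^{-1}}^2+\sum_i\|\nabla_{t,i}\|_H^2 .$$

**Theorem 4.1.** *In the Euclidean setting, let $\mathcal M$ be either the positive-definite diagonal matrices, with $d^\circ=d$, or all positive-definite matrices, with $d^\circ=d^2$. Some instance of Algorithm 1 achieves*
$$\bar{\mathbf R}_T\le\inf_{\phi\in\Theta,\,H\in\mathcal M}\frac1T\sum_t\mathbf U_t(\phi,H)+\mathcal O\Big(\frac{d^\circ\log(2T)}T\Big)DG\sqrt m .$$

The remainder does not depend on the conditioning of $H$. The proof, in Appendix E, uses $(2T)^{\mathcal O(d^\circ)}$ base learners, whereas the slower-converging methods of [16] run in polynomial time.

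## 5 Conclusion

We found the minimax task-averaged regret under drift in Euclidean space and showed that it can be attained adaptively. The aggregation method behind this result also strengthens the ARUBA reduction for every bounded Bregman divergence. Our upper bounds use the optimal action of each finished task, as does the main theorem of [16]. It remains open to find sharp drift rates for non-Euclidean divergences and an efficient version of Theorem 4.1.

## A Background on Online Convex Optimization

Throughout the appendices, $\mathcal O(\cdot)$ hides only absolute constants. Norms are Euclidean, except in Theorem A.1 and the proof of Theorem 3.2.

**Theorem A.1** ([17]; [20, Chapter 7]). *Let $R$ be 1-strongly-convex with respect to $\|\cdot\|$. The OMD iterates $\theta_i=\arg\min_{\theta\in\Theta}\mathcal B_R(\theta\|\phi)+\eta\langle g_{1:i-1},\theta\rangle$ satisfy, for all $\theta\in\Theta$,*
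$$\sum_i\langle g_i,\theta_i-\theta\rangle\le\frac{\mathcal B_R(\theta\|\phi)}\eta+\frac\eta2\sum_i\|g_i\|_*^2 .$$

The next two lemmas are versions of known results, from [10, 11] and [18] respectively. We include proofs to fix the constants.

**Lemma A.1.** *Let $\bar w=\operatorname{Proj}_\Theta(w)$. Let $\hat n$ be the unit vector along $w-\bar w$, or zero if $w\in\Theta$. Given a vector $g'$, set $g=g'+\tau\hat n$ with $\tau=\max\{0,-\langle g',\hat n\rangle\}$. Then $\|g\|\le\|g'\|$, and $\langle g',\bar w-\theta\rangle\le\langle g,w-\theta\rangle$ for all $\theta\in\Theta$.*

*Proof.* The vector $g$ is either $g'$ or an orthogonal projection of it. Moreover,
$$\langle g,w-\theta\rangle-\langle g',\bar w-\theta\rangle=\|w-\bar w\|\langle g,\hat n\rangle+\tau\langle\hat n,\bar w-\theta\rangle,$$
and both terms on the right are nonnegative. ∎

**Lemma A.2.** *Consider $M$ rounds with $\|g_j\|\le\Gamma$, and let $A=\Gamma\sqrt M$. For each $\delta>0$ there is a learner $\mathrm{PF}(\delta)$ whose outputs satisfy, for all $x\in\mathbb R^d$ and $b=A\|x\|$,*
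$$\sum_j\langle g_j,u_j-x\rangle\le\delta+4b\sqrt{\log(1+b/\delta)} .$$

*Proof.* For $\zeta\sim\mathcal N(0,A^{-2})$, define
$$\varphi_j(r)=\delta\,\mathbb E\,e^{\zeta r-\zeta^2j\Gamma^2/2}=\frac{\delta A}{\sqrt{A^2+j\Gamma^2}}\exp\Big(\frac{r^2}{2(A^2+j\Gamma^2)}\Big).$$
Write $-g_{1:j-1}=r\hat e$ with $r\ge0$ and $\|\hat e\|=1$. Output
$$u_j=\frac{\varphi_j(r+\Gamma)-\varphi_j(r-\Gamma)}{2\Gamma}\,\hat e .$$
With $s=-\langle g_j,\hat e\rangle\in[-\Gamma,\Gamma]$, we have $\|g_{1:j}\|^2\le r^2+2rs+\Gamma^2$. Convexity in $s$ and the bound $\cosh y\le e^{y^2/2}$ give
$$\varphi_j(\|g_{1:j}\|)\le\frac{\varphi_j(r+\Gamma)+\varphi_j(r-\Gamma)}2-\langle g_j,u_j\rangle\le\varphi_{j-1}(r)-\langle g_j,u_j\rangle .$$

Summing over $j$, the regret is at most $\delta+by-\frac\delta{\sqrt2}e^{y^2/4}$, where $y=\|g_{1:M}\|/A$. If this exceeds $\delta$, then the inequality $\sqrt2\,y\le2e^{y^2/8}$ implies $y^2\le8\log(2b/\delta)\le16\log(1+b/\delta)$. ∎

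## B Tracking a Reference Sequence from Hints

This appendix analyzes Algorithm 2 with $G\sqrt m=1$. Fix $\Psi$ and let $x_t=\psi_t-c_t$, so that $\|x_t\|\le D$. Put $\Lambda=L+\sqrt n$ and
$$E=\sum_t\|\xi_t-\psi_t\|^2,\qquad S=\sum_th_t(\|\xi_t-c_t\|),$$
$$Q=\sum_t\min\{\|x_t\|^2/a,\,L\|x_t\|\},\qquad W=\sum_{t<T}\sqrt{\min\{t,n\}}\,\|x_{t+1}-x_t\| .$$

### B.1 The Center

**Lemma B.1.** *We have $Q\le4S+4E/a$, $W\le S+\Lambda P_\Psi$, and*
$$S\le12E/a+8LD+4\Lambda P_\Psi+5a\log n .$$

*Proof.* Let $\rho_t=\|\xi_t-c_t\|$ and $\epsilon_t=\|\xi_t-\psi_t\|$. The function $h_t$ is increasing and satisfies $h_t(2\rho)\le4h_t(\rho)$. So the $t$th term of $Q$ is at most $h_t(\rho_t+\epsilon_t)\le4h_t(\rho_t)+4\epsilon_t^2/a$. The bound on $W$ follows from $\lambda_t\|c_{t+1}-c_t\|=h_t(\rho_t)$.

Now abbreviate $h=h_t(\rho_t)$. If $\rho_t>0$, then $c_{t+1}=(1-\tau)c_t+\tau\xi_t$ with $\tau=h/(\lambda_t\rho_t)\in[0,1]$. Convexity and $\|x_t\|\ge\rho_t-\epsilon_t$ give
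$$\|\psi_t-c_{t+1}\|\le\|x_t\|+\tau(2\epsilon_t-\rho_t).$$
Since $h/\rho_t\le\sqrt{h/a}$,
$$\lambda_t\big(\|\psi_t-c_{t+1}\|-\|x_t\|\big)\le-h+2\epsilon_t\sqrt{h/a}\le-h/2+2\epsilon_t^2/a .$$
This also holds when $\rho_t=0$. Sum over $t$, using $\|x_{t+1}\|\le\|\psi_t-c_{t+1}\|+\|\psi_{t+1}-\psi_t\|$. With $s_t=\lambda_t-\lambda_{t-1}$, we get
$$S/2\le\lambda_1D+2E/a+\Lambda P_\Psi+\sum_{t\ge2}s_t\|x_t\| .$$

We have $s_t\le\frac12\le\lambda_t/4$. Checking the two branches of $h_t$ separately gives $s_t\rho_t\le h_t(\rho_t)/4+as_t^2$. Also $s_t\epsilon_t\le\epsilon_t^2/a+as_t^2/4$, and $\sum_ts_t^2\le\sum_{t=2}^n1/t\le\log n$. The last sum in the display is therefore at most $S/4+E/a+\frac54a\log n$. Rearranging and using $\lambda_1\le2L$ finishes the proof. ∎

### B.2 The Correction

**Lemma B.2.** *If $\|g_{t,i}\|\le2/\sqrt m$ on every round, then*
$$\sum_{t,i}\langle g_{t,i},u_{t,i}-x_t\rangle\le24Q+144W+7a\,(T/n+\log_2n).$$

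*Proof.* Let $x_t'$ be the projection of $x_t$ onto the ball of radius $aL$ about the origin, and let $x_t''=x_t-x_t'$. Then
$$\sum_t\|x_t'\|^2\le aQ,\qquad L\sum_t\|x_t''\|\le Q .$$

*Single-task copies.* Compare the copy on task $t$ with $x_t''$. By Lemma A.2, its regret is at most $a/n+8\|x_t''\|\sqrt{\log(1+2Dn/a)}$. By the same lemma at $x=0$, it is also at most $a/n+2\sqrt m\|x_t''\|$. These copies therefore contribute at most $aT/n+8Q$.

*Block copies.* For a root $I$, let $y_I$ be the mean of $x_t'$ over $I$. For any other block, let $y_I$ be that mean minus the mean over its parent. Then $x_t'=\sum_{I\ni t}y_I$, so it remains to sum the regrets of the block copies against the vectors $y_I$.

Set $b_I=2\sqrt{|I|}\,\|y_I\|$. The contributions of different depths to the sequence $x'$ are orthogonal. Hence
$$\sum_Ib_I^2=4\sum_t\|x_t'\|^2\le4aQ .$$
We use $\log(1+4^jb/a)\le2j+b/a$ and $b\sqrt{b/a}\le\min\{a,b\}+b^2/a$. By Lemma A.2, a block of depth $j$ then has regret at most
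$$a4^{-j}+4\sqrt{2j}\,b_I+4\min\{a,b_I\}+4b_I^2/a .$$
The last term sums to at most $16Q$. Within one root, the first term sums to at most $2a$, and the two middle terms at depth zero are at most $4a$. There are at most $T/n+\log_2n$ roots.

For the remaining middle terms, consider a root $J$ whose length before truncation is $2^k$. Let $P_J$ be the path length of $x$ inside $J$. Projection is nonexpansive, so $\|y_I\|$ is at most the path length of $x$ inside the parent of $I$. At depth $j\ge1$ this gives $\sum_Ib_I\le4\cdot2^{(k-j)/2}P_J$. The total within $J$ is at most
$$16\cdot2^{k/2}P_J\sum_{j\ge1}(\sqrt{2j}+1)2^{-j/2}\le144\cdot2^{k/2}P_J .$$
Since $2^k\le\min\{t,n\}$ for every $t\in J$, the sum over roots is at most $144W$. ∎

### B.3 Regret of the Base Learner

**Proposition B.1.** *Let $\nu=\sqrt2\,V_\Psi$ and $0<v\le D$. If base learner $k$ is Algorithm 2 with parameters $(v,n)$, then*
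$$\mathbf A^k\le T\Big(\frac{\nu^2}{2v}+\frac v2\Big)+\mathcal O\Big((L+\sqrt n)P_\Psi+LD+v\Big(\frac Tn+\log n\Big)\Big).$$

*Proof.* By Lemma A.1, $\|g_{t,i}\|\le\gamma_{t,i}^k/\sqrt m\le2/\sqrt m$ and
$$\gamma_{t,i}^k\langle\nabla_{t,i},\theta_{t,i}^k-\theta_t^*\rangle\le\langle g_{t,i},w_{t,i}-\theta_t^*\rangle .$$
Put $z_t=-g_{t,1:m}$. Expanding $\|z_t\|^2$ gives the identity
$$\sum_i\langle g_{t,i},w_{t,i}-\theta_t^*\rangle=\sum_i\langle g_{t,i},u_{t,i}-x_t\rangle+\frac v2\sum_i\|g_{t,i}\|^2+\langle z_t,\theta_t^*-\psi_t\rangle-\frac v2\|z_t\|^2 .$$
The last two terms equal
$$\frac{\|\theta_t^*-\psi_t\|^2-\|\theta_t^*-vz_t-\psi_t\|^2}{2v}\le\frac{\|\theta_t^*-\psi_t\|^2-\|\xi_t-\psi_t\|^2}{2v}.$$
Sum over tasks and recall that $\omega=v/m$. This yields
$$\mathbf A^k\le T\Big(\frac{\nu^2}{2v}+\frac v2\Big)-\frac E{2v}+\sum_{t,i}\langle g_{t,i},u_{t,i}-x_t\rangle .$$
Bound the last sum by Lemma B.2. By Lemma B.1,
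$$24Q+144W\le240S+96E/a+144\Lambda P_\Psi\le2976E/a+\mathcal O(LD+\Lambda P_\Psi+a\log n).$$
Since $a=6000v$, the term $-E/(2v)$ absorbs $2976E/a$. ∎

## C Proofs of the Adaptive and Dynamic Guarantees

**Claim C.1.** *For $v^*\in[0,D]$, the smallest grid point $v=v_j\ge v^*$ satisfies*
$$v\le4v^*+\frac DT\qquad\text{and}\qquad\frac{(v^*)^2}{2v}+\frac v2\le v^*+\frac{2D}T .$$

*Proof.* With $v_0=0$, we have $v^*\ge v_{j-1}$. The first bound holds because $v_1\le D/T$ and $v_j\le4v_{j-1}$ for $j\ge2$. For the second, the left side equals $v^*+(v-v^*)^2/(2v)$, and $v-v^*\le2jD/N^2$. ∎

*Proof of Theorem 3.2.* Copy $j$ announces $\omega=\eta_tG_{t,i}^2\le v_j\sigma_t\le\Delta$, so Theorem 3.1 applies. Let
$$(v^*)^2=\frac2{\sigma_{1:T}}\sum_t\sigma_t\mathcal B_R(\theta_t^*\|\phi_t)\le D^2 .$$
For the grid point $v$ of Claim C.1,
$$\sum_t\mathbf U_t(\phi_t,v/\sigma_t)=\sigma_{1:T}\Big(\frac{(v^*)^2}{2v}+\frac v2\Big)\le\sigma_{1:T}v^*+2\Delta .$$
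The guarantee of INIT gives $(v^*)^2\le2V_\Psi^2+2\mathbf U_T^{\rm init}(\Psi)/\sigma_{1:T}$. ∎

*Proof of Theorem 3.3.* Rescale so that $G\sqrt m=1$ and $\Delta=D$, and let $\nu=\sqrt2\,V_\Psi\le D$. Take $v=v_j$ from Claim C.1 with $v^*=\max\{\nu,p\}$. Let $n$ be the largest power of two not exceeding $\min\{T,(v/p)^{2/3}\}$, where $v/0=\infty$.

Since $N^2\le4T$, this base learner has prior weight at least $1/(4j^2n)\ge D/(16nvT)$. Theorem 3.1, Proposition B.1 and $v\le D$ give
$$\bar{\mathbf R}_T\le\nu+p+\frac{2D}T+\mathcal O\Big((L+\sqrt n)p+\frac vn+\frac DTZ\Big),\qquad Z=L+\log n+\log\frac{16vT}D .$$
From $v\ge p$ we get $L\le L_p+\sqrt{\log n}$. By the choice of $n$,
$$(L+\sqrt n)p\le pL_p+2v^{1/3}p^{2/3},\qquad\frac vn\le2v^{1/3}p^{2/3}+\frac{2D}T .$$
Moreover $v\le4\nu+4p+D/T$ and $p\le\mathcal E(V_\Psi,p)$, so $v^{1/3}p^{2/3}=\mathcal O(\mathcal E(V_\Psi,p)+D/T)$. Finally, $D/(4T)\le v\le D$ implies $Z=\mathcal O(\log(2T))$. This proves the first statement.

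Now suppose $p\ge D/T$. Then $D/T\le\mathcal E(V_\Psi,p)$. Using $\log n\le\sqrt n$ and $\log y\le3y^{1/3}$,
$$\frac DTZ\le(L+\sqrt n)p+\mathcal O(v^{1/3}p^{2/3})=\mathcal O(\mathcal E(V_\Psi,p)).$$
This proves the second statement. ∎

## D Lower Bounds

Center $\Theta$ at the origin and rescale so that $G\sqrt m=1$. For Theorem 3.4 it suffices to treat deterministic learners that observe entire losses. Indeed, on any fixed loss sequence, replacing random actions by their means cannot increase the expected loss.

### D.1 Arbitrary Meta-Learners

**Lemma D.1.** *Fix a two-dimensional subspace $F$ and a radius $s\in[0,D/2]$. Against any deterministic learner there is a task with regret at least $s$ whose minimizer is unique, lies in $F$, and has norm $s$.*

*Proof.* Let $\mathcal K$ be the disc of radius $s$ about the origin in $F$. On round $i$, pick $g_i\in F$ of norm $G$ and orthogonal to $g_{1:i-1}$. Choose its sign so that $\langle g_i,\operatorname{Proj}_{\mathcal K}\theta_i\rangle\ge0$. Use the loss
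$$\ell_i(\theta)=\min_{x\in\mathcal K}\big(\langle g_i,x\rangle+G\|\theta-x\|\big).$$
This loss is convex and $G$-Lipschitz, and it equals $\langle g_i,\cdot\rangle$ on $\mathcal K$. For $\theta\notin\mathcal K$ it strictly exceeds $\ell_i(\operatorname{Proj}_{\mathcal K}\theta)$, because projection strictly decreases the distance to every point of $\mathcal K$.

The learner's losses are therefore nonnegative. Since $\|g_{1:m}\|=1$, the unique minimizer is $-sg_{1:m}$, and its total loss is $-s$. ∎

*Proof of Theorem 3.4.* Let $\nu=\sqrt2\,V\le D/4$. We use three constructions.

**Small steps.** Apply Lemma D.1 with $s=\nu+p/2$ on every task, and set $\psi_t=\frac p{2s}\theta_t^*$. Then $V_\Psi=V$, $P_\Psi\le pT$, and $\bar{\mathbf R}_T\ge\nu+p/2$.

**Drift hidden by noise.** Suppose $\nu\ge p$. Let
$$n=\lceil(2.5\nu/p)^{2/3}\rceil\le\min\{T,3(\nu/p)^{2/3}\},\qquad s=\nu\Big(1+\frac1{4n}\Big).$$
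Split the tasks into $B=\lfloor T/n\rfloor\ge T/(2n)$ intervals, each of length at least $n$. On each task, apply Lemma D.1 with $F$ orthogonal to the sum of the earlier optima in the same interval. This is possible because $d\ge3$.

Let $\psi_t$ be the mean optimum of the interval containing $t$. On an interval of length $n'$, this mean has norm $s/\sqrt{n'}$, and the squared deviations from it sum to $(n'-1)s^2$. Hence
$$2V_\Psi^2\le\Big(1-\frac1{2n}\Big)s^2\le\nu^2,\qquad P_\Psi\le\frac{2Bs}{\sqrt n}\le\frac{2.5\,\nu T}{n^{3/2}}\le pT .$$
The average regret is at least $s\ge\nu+\nu^{1/3}p^{2/3}/12$.

Together, these two constructions give $\bar{\mathbf R}_T\ge\nu+\frac1{12}\max\{p,\nu^{1/3}p^{2/3}\}$. This proves the theorem if $L_p<272$ or $\nu\ge pL_p^3$.

**Rare jumps.** Write $L=L_p$, and suppose $L\ge272$ and $\nu<pL^3$. Then $\mathcal E(V,p)\le2pL$. Fix a unit vector $\hat e$ and set
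$$k=\lfloor L^2/6\rfloor,\qquad j=\lfloor m/(3k)\rfloor,\qquad T'=\lfloor T/L^3\rfloor,\qquad K=\lfloor pT/D\rfloor .$$
We have $k\ge L^2/12$, $j\ge m/(6k)$, and $K\ge\max\{1,pT/(2D)\}$.

Each of the first $T'$ tasks begins with $kj\le m/3$ losses $-G\varepsilon_i\langle\hat e,\cdot\rangle$, where the $\varepsilon_i$ are independent uniform signs. Call a task *lucky* if its signs sum to at least $k\sqrt j/2$. This threshold is at least $L\sqrt m/17$.

Set $\psi_t=D\hat e/2$ on the first $K$ lucky tasks, and $\psi_t=0$ on all other tasks. Complete each of the first $T'$ tasks with copies of the loss $G\|\cdot-\psi_t\|$. These copies fill more than half of the task, so $\psi_t$ is its unique minimizer. On the last $T-T'$ tasks, apply Lemma D.1 with $s=\nu$. For every outcome of the signs, $V_\Psi\le V$ and $P_\Psi\le KD\le pT$.

By the Paley–Zygmund inequality and symmetry, a sum of $j$ signs is at least $\sqrt j/2$ with probability at least $3/32$. A task is therefore lucky with probability at least $(3/32)^k\ge e^{-L^2/2}$.

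Since $e^{L^2}\le2D/p\le2T$, we have $T'\ge T/(2L^3)$ and $K\le2Te^{-L^2}$. The number of lucky tasks is thus binomial with mean at least $8K$. By Chebyshev's inequality, it is at least $K$ with probability at least $\frac12$.

On the first $T'$ tasks, the learner's expected loss is nonnegative. The optimal loss is at most $-DL/34$ on a task with $\psi_t\ne0$, and it is zero on the others. Hence
$$T\,\mathbb E\,\bar{\mathbf R}_T\ge\frac K2\cdot\frac{DL}{34}+(T-T')\nu\ge T\Big(\frac{pL}{136}+\nu-p\Big)\ge T\Big(\nu+\frac{pL}{272}\Big).$$
Some outcome of the signs does at least as well as this expectation. ∎

### D.2 Gradient Descent Meta-Learners

*Proof of Proposition 2.1.* Let $\eta^*=\sqrt{Dp}$, $K=\lfloor pT/D\rfloor$ and $\psi_0=0$. On task $t$, pick a unit vector $\hat e$ with $\phi_t=\|\phi_t\|\hat e$. In each case below $\psi_t$ is the unique minimizer of the task, and the task's regret is nonnegative.

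*Large step size: $\eta_t\ge\eta^*$.* Keep $\psi_t=\psi_{t-1}$. Play $\lfloor(m-1)/2\rfloor$ pairs of losses $G\langle\hat e,\cdot\rangle$ and $-G\langle\hat e,\cdot\rangle$, and finish with $G\|\cdot-\psi_t\|$. Since $m\ge4$, there are at least $m/4$ pairs. Each pair sums to the zero function but costs OGD at least $G\min\{\eta_tG,D/2\}\ge\eta^*/m$. The task's regret is at least $\sqrt{Dp}/4$.

*Small step size: $\eta_t<\eta^*$.* If fewer than $K$ jumps have occurred, jump to $\psi_t=-D\hat e/2$. Otherwise keep $\psi_t=\psi_{t-1}$. Let every loss be $G\|\cdot-\psi_t\|$.

After a jump, $\|\theta_{t,i}-\psi_t\|\ge D/2-(i-1)\eta^*G$. This is at least $D/4$ for at least $D/(4\eta^*G)$ rounds, a number that is at most $m$ because $m\ge D/p$. So each jump costs at least $D^2/(16\eta^*)$.

In all cases $V_\Psi=0$ and $P_\Psi\le KD\le pT$. If all $K\ge pT/(2D)$ jumps occur, they contribute at least $T\sqrt{Dp}/32$. If not, at least $T-K\ge3T/4$ tasks have a large step size, and they contribute more than that. ∎

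## E Proof for the Inter-Task Geometry

*Proof of Theorem 4.1.* Rescale so that $D=G\sqrt m=1$. Base learner $(\phi,H)$ runs OMD from $\phi$ with $R=\frac12\|\cdot\|_{H^{-1}}^2$ and $\eta=1$, and announces $\omega=0$. Since $\gamma^2\le2$, Theorem A.1 in the norm $\|\cdot\|_{H^{-1}}$ gives $\mathbf A^k\le\sum_t\mathbf U_t(\phi,H)$.

Clipping the eigenvalues of $H$ to $[1/T,T]$ keeps it in $\mathcal M$ and increases each $\mathbf U_t$ by at most $3/(2T)$. On the clipped set, $\mathbf U_t$ is $T$-Lipschitz in $\phi$, and it is $(T^2/2+1)$-Lipschitz in $H$ for the operator norm.

Take a $T^{-2}$-net of $\Theta$ and a $T^{-3}$-net of the clipped set. Restricting $(\phi,H)$ to these nets costs $\mathcal O(1/T)$ per task. By the volumetric bound, the nets can be chosen to give at most $(3T^2)^d(3T^4)^{d^\circ}$ pairs. Theorem 3.1 with a uniform prior over these pairs completes the proof. ∎
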